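# The Exact Rate of Strong Learning in Zero-Sum Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strongly convergent variant of Fictitious Play (FP) due to Swenson, Kar and Xavier, a player best responds in round $t$ with probability $\rho(t)$ and otherwise samples from her own empirical distribution. We ask how the learning error of this algorithm is distributed. For every zero-sum game with a unique equilibrium, and hence for almost every zero-sum game, we prove a pointwise Gaussian upper bound on the law of the action counts. It has the same form as for an independent sample from the equilibrium, although only the timing of best responses is random. The bound determines the rate of learning up to constants. If the equilibrium is mixed and $h(t)$ is the expected number of best responses per player, then the empirical distribution has mean error $\Theta(h(t)^{-1/2})$, and the period-by-period strategies have mean error $\Theta(\rho(t)+h(t)^{-1/2})$. Thus Karlin's rate, which fails for classical FP, holds with no logarithmic loss, and the best rate of strong learning for the algorithm is exactly $t^{-1/3}$.

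## 1. Introduction

In Fictitious Play (FP) [6], each player best responds to the histogram of the opponent's past actions. In two-player zero-sum games the histograms converge to equilibrium [18], but the strategies actually played need not. Swenson, Kar and Xavier [21] call convergence of the histograms *weak learning*, and convergence of the period-by-period strategies *strong learning*.

They obtain strong learning by having each player toss a coin with success probability $\rho(t)\to0$. On success she plays a best response and records it. On failure she samples from the histogram of her recorded actions. They prove convergence without a rate, and suggest that the less frequent updates may slow learning down.

We ask what the coins do to the error. The coins decide only *when* a player moves. Every recorded action is an exact best response, and in a given round the coins affect only two coordinates of the vector of action counts. There is no evident reason for this vector to spread in every direction. Nor is there an evident reason for it to stay at the central-limit scale, since under classical FP it may not [23]. Do the counts nevertheless fluctuate as those of a random sample from the equilibrium would?

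Our first main contribution is an affirmative answer at the level of Gaussian upper bounds. Suppose the equilibrium $q^*$ is unique and uses $k$ actions per player, and let $h$ be the expected number of recorded actions per player. Outside an exponentially unlikely range, each count vector $z$ has probability at most
$$Ch^{-k}\exp\big(-c\|z-hq^*\|^2/h\big).$$
The prefactor has the optimal order.

Our second contribution is the exact order of the error for every deterministic, divergent schedule $\rho$ bounded away from one. The Gaussian factor gives the upper bounds, and the prefactor gives matching lower bounds in each individual game with a mixed equilibrium. We also obtain a law of the iterated logarithm.

### 1.1. Related Work

For classical FP in an $m\times n$ zero-sum game, Robinson's argument gives the rate $O(t^{-1/(m+n-2)})$ [18, 19]. Karlin [13] conjectured $O(t^{-1/2})$. This holds for diagonal games with fixed tie-breaking [1], and for generalized rock-paper-scissors games with symmetric initialization [14]. It fails under adversarial tie-breaking [8]. Wang [23] showed that it fails without ties, and Abernethy, Lazarsfeld and Wibisono [2] obtained arbitrarily slow polynomial rates.

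The closest works are [21] and its sequel [22], which proves convergence of asynchronous FP, including FP driven by independent Poisson clocks. These results are qualitative. Randomized FP in the sense of [11, 12] comes with rates, but it replaces the best response by a sample from a Gibbs distribution. Here the best response is left intact.

Our method comes from the theory of heat kernels. The form of the bound is Aronson's [3]. We use Nash's $L^2$ method [16], Davies's exponential weights [9], and De Giorgi's truncation [10]. See [15] for Gaussian off-diagonal bounds for nonreversible walks. Deducing that a function is spread out from its near-invariance under many maps is an idea of Coulhon and Saloff-Coste [7]. On the game-theoretic side, we use the improvement principle of Monderer and Sela (see [4]) and the unnormalized duality gap, which acts as a Hamiltonian for FP [17, 1]. Our chain is nonreversible, discontinuous and degenerate, so the usual Nash inequality is unavailable. The main new step is a substitute for it (Lemma 2).

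Section 2 fixes notation, and Section 3 recalls the slow convergence of classical FP. Section 4 defines the strongly convergent variant and states its rate. Section 5 states and proves the Gaussian bound, Section 6 applies it, and Section 7 concludes. Three lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Setup and Notation

A zero-sum game is given by $M\in\mathbb R^{m\times n}$. Pure strategies are canonical basis vectors, forming sets $A_1\subset\mathbb R^m$ and $A_2\subset\mathbb R^n$. Under mixed strategies $(p_1,p_2)$, player 1 receives $p_1^TMp_2$ from player 2. Shifting and positively scaling $M$ does not affect best responses, so we take the value to be $0$ and all entries to lie in $[-1,1]$.

**A.1.** *The game has a unique equilibrium $q^*=(q_1^*,q_2^*)$.*

This holds for Lebesgue-almost every $M$. Call an action *essential* if $q^*$ uses it. Under **A.1**, both players have the same number $k$ of essential actions, and no inessential action is a best response to $q^*$ [5].

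For $x\in\mathbb R^m$ and $y\in\mathbb R^n$, let $b_1(y)\in A_1$ maximize $a^TMy$, and let $b_2(x)\in A_2$ minimize $x^TMb$.

**A.2.** *Each player breaks ties by a fixed ordering of her actions.*

For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the $\ell^1$ norm. Positive constants $c,C$ may change from line to line. They depend only on the game and on the number $\kappa$ in **A.3** below, unless a subscript shows otherwise. We write $u(t)\asymp v(t)$ if $cv(t)\le u(t)\le Cv(t)$ for all large $t$.

### 2.2. Repeated Play

In round $t\ge1$, player $i$ takes an action $a_i(t)\in A_i$. The initial actions are arbitrary and fixed. Her *period-by-period strategy* $g_i(t)$ is the conditional law of $a_i(t)$ given the past. Her *empirical distribution* $q_i(t)$ is the average of her recorded actions. Weak learning means $q(t)\to q^*$, and strong learning means $g(t)\to q^*$. We measure errors by distance to $q^*$. By (5) below, the duality gap is equivalent to this distance up to constants.

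## 3. Fictitious Play

### 3.1. Classical Fictitious Play

In classical FP every action is recorded, and $a_i(t+1)=b_i(q_{-i}(t))$.

### 3.2. Slow Convergence in Fictitious Play

**Theorem 1** (Wang [23]). *There are a $10\times10$ zero-sum game and initial actions for which classical FP meets no ties and has duality gap $\Theta(t^{-1/3})$.*

We use this result only for comparison, and it is worth checking that Wang's game satisfies **A.1**. The game is skew-symmetric, and one action loses strictly to the other nine. On those nine the matrix is block circulant with first block row $(A,B,-B)$. Here $A$ is the rock-paper-scissors matrix, and $B$ is symmetric with entries in $[-1/12,0)$ summing to $-1/2$.

The Fourier transform splits this matrix into the blocks $A$ and $A+\omega B$ with $\omega=\pm\sqrt{-3}$. We have $\det(A+\omega B)=\omega(-\frac12-3\det B)\ne0$, so the kernel is spanned by the all-ones vector. The uniform distribution on the nine actions is therefore optimal. Any optimal strategy must avoid the tenth action and lie in this kernel. Hence the equilibrium is unique, with $k=9$.

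## 4. The Rate of Strong Convergence in Fictitious Play

### 4.1. Strongly Convergent Variant of FP

We recall the algorithm of [21, Section 4.1]. Let $X_i(t)\in\{0,1\}$, with $X_i(1)=1$. For $t\ge2$, if $X_i(t)=1$ then player $i$ plays $b_i(q_{-i}(t-1))$. Otherwise she samples $a_i(t)$ from $q_i(t-1)$. Only actions with $X_i(t)=1$ are recorded:
$$Z_i(t):=\sum_{s\le t}X_i(s)a_i(s),\qquad \ell_i(t):=|Z_i(t)|,\qquad q_i(t):=Z_i(t)/\ell_i(t).$$

**A.3.** *The variables $X_i(t)$, $i=1,2$, $t\ge2$, are independent coin tosses with deterministic success probabilities $\rho(t)\in(0,1-\kappa]$, where $\kappa>0$ and $\sum_t\rho(t)=\infty$.*

This covers the schedules $\rho(t)=t^{-\gamma}$, $0<\gamma\le1$, proposed in [21], as well as constant schedules. Put
$$h(t):=\mathbb E\,\ell_i(t)=1+\sum_{s=2}^t\rho(s).$$
The period-by-period strategy is
$$g_i(t)=\rho(t)\,b_i(q_{-i}(t-1))+(1-\rho(t))\,q_i(t-1).\tag{1}$$

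### 4.2. Rate of Strong Convergence: Main Result

**Corollary 1.** *Assume **A.1**–**A.3**, and suppose $q^*$ is not pure. Then*
$$\mathbb E\|q(t)-q^*\|\asymp h(t)^{-1/2},\qquad \mathbb E\|g(t)-q^*\|\asymp\rho(t)+h(t)^{-1/2}.$$
*In particular, $\rho(t)=t^{-1/3}$ gives $\mathbb E\|g(t)-q^*\|\asymp t^{-1/3}$, and no schedule satisfying **A.3** gives $o(t^{-1/3})$.*

We derive this from Theorem 2 in Section 6.2.

### 4.3. Example

Consider Wang's game. If each player independently skips one percent of her updates, the error of $q(t)$ improves from order $t^{-1/3}$ to order $t^{-1/2}$. With $\rho(t)=t^{-1/3}$, the period-by-period strategies converge as fast as the averages of classical FP do, using only about $t^{2/3}$ best responses.

Independence of the two coins cannot be dropped. If $X_1=X_2$, the recorded actions form a classical FP process, and the error of $q(t)$ has order $h(t)^{-1/3}$.

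## 5. General Setup

### 5.1. General Result

The counts $Z(t)=(Z_1(t),Z_2(t))$ form a Markov chain on $\mathcal Z:=\mathbb Z_{\ge0}^m\times\mathbb Z_{\ge0}^n$. Let $\nu(z)$ be the sum of the inessential coordinates of $z\in\mathcal Z$.

**Theorem 2.** *Assume **A.1**–**A.3**. For every $t\ge1$ and every $z\in\mathcal Z$ with $|z|\le4h(t)$,*
$$\mathbb P(Z(t)=z)\le\frac{C}{h(t)^k}\exp\Big(-c\,\frac{\|z-h(t)q^*\|^2}{h(t)}-c\,\nu(z)\Big).$$

The remaining states have total probability at most $e^{-2h(t)/3}$, by Chernoff's inequality. For large $t$, the theorem places half of the mass on $O(h(t)^k)$ states, so the prefactor cannot be improved.

### 5.2. Some Additional Definitions

For $z=(x,y)\in\mathcal Z$ and $\xi\in\{0,1\}^2$, let
$$T_\xi z:=(x+\xi_1b_1(y),\ y+\xi_2b_2(x)),\qquad T_1:=T_{(1,0)},\quad T_2:=T_{(0,1)}.$$
Thus $Z(t)=T_{X(t)}Z(t-1)$. Define
$$w(z):=b_1(y)^TMb_2(x),\qquad \Phi(z):=\max_{a\in A_1}a^TMy-\min_{b\in A_2}x^TMb,$$
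$$\Psi_\tau(z):=\Phi(z)+\big||x|-\tau\big|+\big||y|-\tau\big|.$$

Throughout, $f$ denotes a nonnegative, finitely supported function on $\mathcal Z$. For an injective map $T$, define the pushforward $Tf$ by $(Tf)(Tz)=f(z)$, with $Tf=0$ off the image of $T$. Put $P_tf:=\mathbb E\,T_{X(t)}f$.

It is convenient to measure time by $h$. For real $\tau\ge1$, let $t(\tau):=\max\{t:h(t)\le\tau\}$, so that $\tau-1<h(t(\tau))\le\tau$. Let $p_\tau$ be the law of $Z(t(\tau))$, and put
$$P_{\sigma,\tau}:=P_{t(\tau)}\cdots P_{t(\sigma)+1},$$
so that $p_\tau=P_{\sigma,\tau}p_\sigma$. Finally, define the weighted norm $[f]_{\lambda,\tau}:=\|e^{\lambda\Psi_\tau}f\|_2$. By Cauchy–Schwarz,
$$[f]_{\lambda,\tau}^2\le\|f\|_2\,[f]_{2\lambda,\tau}.\tag{2}$$

### 5.3. Some Useful Properties

*Strict monotonicity.* If $a=b_1(y)$ and $a'=b_1(y')$ differ, then $(a-a')^TMy\ge0\ge(a-a')^TMy'$. By **A.2**, these are not both equalities. Hence $(a-a')^TM(y-y')>0$. Likewise, if $b=b_2(x)$ and $b'=b_2(x')$ differ, then $(x-x')^TM(b-b')<0$.

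*Each $T_\xi$ is injective.* This is clear unless $\xi=(1,1)$. In that case suppose $x+a=x'+a'$ and $y+b=y'+b'$, in the notation above. If $a=a'$, then $x=x'$, so $b=b'$ and $y=y'$. The case $b=b'$ is symmetric. Otherwise the two strict inequalities say that $(a-a')^TM(b-b')$ is both negative and positive, which is impossible.

Consequently the pushforwards $T_\xi$ preserve every $\ell^p$ norm, and $P_t$ increases none of them.

*Improvement principle.* Applying strict monotonicity to one move gives
$$w(T_1z)\le w(z)\le w(T_2z).\tag{3}$$
Each inequality is strict exactly when the move changes the opponent's best response.

*Increments of $\Phi$.* Let $D_i:=\Phi\circ T_i-\Phi$. Then $\Phi\circ T_\xi-\Phi=\xi_1D_1+\xi_2D_2$. Evaluating the maximum and minimum in $\Phi$ at the old and new best responses gives
$$-w\le D_1\le-w\circ T_1,\qquad w\le D_2\le w\circ T_2.\tag{4}$$

*Size of $\Phi$.* The function $p\mapsto\max_aa^TMp$ is convex and piecewise linear on the simplex. It is nonnegative and vanishes only at $q_2^*$, so it is comparable to $\|p-q_2^*\|$. The same argument applies to player 1. By homogeneity, for $z=(z_1,z_2)\in\mathcal Z$,
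$$c\,\Phi(z)\le\sum_i\big\|z_i-|z_i|q_i^*\big\|\le C\,\Phi(z),\qquad c\,\Psi_\tau(z)\le\|z-\tau q^*\|\le C\,\Psi_\tau(z).\tag{5}$$

### 5.4. Proof of Theorem 2

We use three estimates, proved in the appendix as Lemmas 1–3. The first limits how fast mass can move outward. For $0\le\lambda\le1$ and $1\le\sigma\le\tau$,
$$[P_{\sigma,\tau}f]_{\lambda,\tau}\le Ce^{C\lambda^2(\tau-\sigma)}[f]_{\lambda,\sigma}.\tag{6}$$
The second forces mass to spread in all $2k$ essential directions. Write $f_u:=P_{\tau,\tau+u}f$. For $\varepsilon\in(0,1)$, $R\ge1$ and $0<H\le R^2$,
$$\|f_H\|_2^2\le\varepsilon\|f\|_2^2+2\sup_{0\le u\le H}\|1_{\Phi>R}f_u\|_2^2+C_\varepsilon\Big(\frac{R^2}{H}\Big)^{10k}R^{-2k}\|f\|_1^2.\tag{7}$$
The third turns an $\ell^2$ bound into a pointwise one. For the same $R$ and $H$,
$$\|f_H\|_\infty\le C\Big(\frac{R^2}{H}\Big)^{5k}R^{-k}[f]_{1/R,\tau}.\tag{8}$$

**Step 1: a weighted $\ell^2$ bound.** For $R\ge1$, let $W(R):=R^k[p_{R^2}]_{1/R,R^2}$. By (6), $W$ is bounded on $[1,2]$, and
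$$R^k[p_\tau]_{1/R,\tau}\le CW(R)\qquad(R^2\le\tau\le4R^2).$$
Apply (7) to $p_{R^2}$ with $H=3R^2$ and radius $LR$, where $L\ge2$. Since $0\le\Phi\le\Psi_\tau$,
$$R^{2k}\|p_{4R^2}\|_2^2\le(\varepsilon+Ce^{-2L})W(R)^2+C_{\varepsilon,L}.$$
By (2), $W(2R)^2\le CW(R)\,R^k\|p_{4R^2}\|_2$. Taking $\varepsilon$ small and $L$ large gives $W(2R)^2\le\frac12W(R)^2+C$. Hence $W$ is bounded on $[1,\infty)$. Taking $R=1/\lambda$ and applying (6) again,
$$[p_\tau]_{\lambda,\tau}\le C\lambda^ke^{C\lambda^2\tau}\qquad(\tau^{-1/2}\le\lambda\le1).\tag{9}$$

**Step 2: the prefactor.** For $\tau\ge4$, apply (8) to $p_{\tau/2}$ with $R^2=\tau$ and $H=\tau/2$, and use (9) with $\lambda=2/\sqrt\tau$. This gives
$$\|p_\tau\|_\infty\le C\tau^{-k}.\tag{10}$$

**Step 3: the Gaussian factor.** Fix $t$ and $z$ as in the theorem, and write $h=h(t)$. We may assume $h\ge16$, since otherwise the claim follows by enlarging $C$. Put $v:=\Psi_h(z)/\sqrt h$, and note that $v\le10\sqrt h$. We claim that
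$$p_h(z)\le Ch^{-k}e^{-cv^2}.\tag{11}$$
For $v\le1$ this follows from (10), so let $v>1$.

Let $J:=\lfloor\log_2h\rfloor$. Define times $\tau_j:=(1-2^{-j})h$ for $1\le j<J$ and $\tau_J:=h$, and sets
$$F_j:=\Big\{\Psi_{\tau_j}\ge\frac{j}{j+1}\,v\sqrt h\Big\}.$$
Put $f^{(1)}:=1_{F_1}p_{\tau_1}$, and for $j\ge2$ put
$$f^{(j)}:=1_{F_j}P_{\tau_{j-1},\tau_j}\big(1_{F_{j-1}^c}\,p_{\tau_{j-1}}\big).$$
Since $z\in F_J$, every path ending at $z$ has a first index $j$ at which it lies in $F_j$ at time $\tau_j$. Therefore
$$p_h(z)\le\sum_{j=1}^J\|P_{\tau_j,h}f^{(j)}\|_\infty\le C\sum_{j=1}^J2^{5kj}h^{-k/2}[f^{(j)}]_{1/\sqrt h,\tau_j}.\tag{12}$$
For $j<J$ we used (8). For $j=J$ we used $\|\cdot\|_\infty\le\|\cdot\|_2$ and $2^J\ge h/2$.

We bound $f^{(j)}$ in two ways. First, (9) gives $\|p_{\tau_j}\|_2\le Ch^{-k/2}$ for all $j$. Since $\tau_j-\tau_{j-1}\le2^{1-j}h$, estimate (6) with $\lambda=(2^j/h)^{1/2}$ yields
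$$\|f^{(j)}\|_2\le Ch^{-k/2}\exp\Big(-\frac{2^{j/2}}{j(j+1)}\Big).$$
This also holds for $j=1$.

Second, $f^{(j)}\le p_{\tau_j}$, and $\Psi_{\tau_j}\ge v\sqrt h/2$ on its support. Apply (9) with $\lambda=(2+c_1v)/\sqrt h$, where $c_1\le1/20$ is small enough. Then
$$[f^{(j)}]_{2/\sqrt h,\tau_j}\le Ch^{-k/2}(2+v)^ke^{-c_1v^2/2+Cc_1^2v^2}\le Ch^{-k/2}e^{-cv^2}.$$
Combine the two bounds by (2) and substitute in (12). The resulting series in $j$ converges, which proves (11).

**Step 4: inessential actions.** There is $c_0>0$ such that both best responses are essential whenever $\|Z(s)-h(s)q^*\|\le c_0h(s)$. By (5) and (11), summed over at most $(4h(s)+1)^{m+n}$ states, and by Chernoff's inequality, this condition fails with probability at most $Ce^{-ch(s)}$. Hence the probability that an inessential action is recorded after round $t(\sigma)$ is at most
$$C\sum_{s\ge t(\sigma)}\rho(s+1)e^{-ch(s)}\le Ce^{-c\sigma}.\tag{13}$$

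Let $\nu_0:=\nu(z)\le4h$, and suppose $\nu_0\ge8$. Put $f:=1_{\nu=\nu_0}\,p_{h/2}$ and $\sigma:=\nu_0/8$. A path contributing to $f$ either has $|Z(t(\sigma))|\ge8\sigma$ or records an inessential action after round $t(\sigma)$. Thus $\|f\|_1\le Ce^{-c\nu_0}$.

By (10), $\|f\|_2^2\le Ch^{-k}e^{-c\nu_0}$. By (2) and (9), $[f]_{1/\sqrt h,h/2}\le Ch^{-k/2}e^{-c\nu_0}$. Now (13) and (8) give
$$p_h(z)\le Ce^{-ch}+\|P_{h/2,h}f\|_\infty\le Ch^{-k}e^{-c\nu_0}.$$
For $\nu_0<8$ the same bound follows from (10). Its geometric mean with (11), together with (5), proves the theorem. ∎

## 6. Applications of the General Result

In this section **A.1**–**A.3** are in force, and $h=h(t)$.

### 6.1. Tails and Small Balls

**Corollary 2.** *For all $t\ge1$, $v\ge0$ and $p\in\mathbb R^{m+n}$,*
$$\mathbb P\big(\|q(t)-q^*\|\ge v/\sqrt h\big)\le Ce^{-cv^2},\tag{14}$$
$$\mathbb P\big(\|q(t)-p\|\le v/\sqrt h\big)\le C(v+h^{-1/2})^{2k-2}.\tag{15}$$

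*Proof.* We always have
$$\|q(t)-q^*\|\le C\,\Psi_h(Z(t))/h.\tag{16}$$
Indeed, this follows from (5) if both $\ell_i(t)\ge h/2$, and otherwise $\Psi_h(Z(t))\ge h/2$.

Sum the bound of Theorem 2 over $\{\Psi_h\ge cv\sqrt h\}$. Half of the Gaussian exponent gives a factor $e^{-cv^2}$. In the remaining sum, each of the $2k$ essential coordinates contributes $O(\sqrt h)$, and each inessential coordinate contributes $O(1)$. So the left side of (14) is at most $Ce^{-cv^2}+e^{-2h/3}$. It vanishes for $v>2\sqrt h$, and (14) follows.

For (15), fix the totals $|z_1|,|z_2|\le4h$ and the inessential coordinates. At most $C(v\sqrt h+1)^{2k-2}$ states with these data lie in the event. Summing the exponential factor of Theorem 2 over the data gives $O(h)$. The probability is therefore at most $Ch^{1-k}(v\sqrt h+1)^{2k-2}+e^{-2h/3}$, which gives (15). ∎

### 6.2. Rates of Weak and Strong Learning

*Proof of Corollary 1.* The upper bounds follow from (14) and (1). Since $k\ge2$, the right side of (15) is below $1/2$ for a small constant $v$ and all large $t$. This gives the lower bound for $q(t)$.

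By (1), if $\|g(t)-q^*\|\le v/\sqrt h$, then $q(t-1)$ lies within $v/(\kappa\sqrt h)$ of one of the $mn$ deterministic points
$$\frac{q^*-\rho(t)b}{1-\rho(t)},\qquad b\in A_1\times A_2.$$
By (15) and a union bound, $\mathbb E\|g(t)-q^*\|\ge ch^{-1/2}$ for large $t$. Every pure profile is at positive distance from $q^*$, so (1) and (14) also give $\mathbb E\|g(t)-q^*\|\ge c\rho(t)-Ch^{-1/2}$. A suitable weighted average of these two inequalities is the claimed lower bound.

The schedule $\rho(t)=t^{-1/3}$ has $h\asymp t^{2/3}$. If some schedule had error $o(t^{-1/3})$, then $\rho(t)=o(t^{-1/3})$, and so $h=o(t^{2/3})$. This contradicts the lower bound $ch^{-1/2}$. ∎

When $q^*$ is pure, both mean errors are $O(1/h)$. Outside an event of probability $Ce^{-ch}$, the best responses equal $q^*$ and $\|q(t)-q^*\|\le C\nu(Z(t))/h$. Theorem 2 bounds the mean of $\nu$ there by a constant.

### 6.3. Almost Sure Rate

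**Corollary 3.** *Almost surely,*
$$\limsup_{t\to\infty}\sqrt{\frac{h(t)}{\log\log h(t)}}\;\|q(t)-q^*\|\le C.$$
*If no pair of essential actions has payoff equal to the value, then this upper limit is almost surely at least $c$.*

*Proof.* By (4), $D_1+D_2\ge0$. Hence $Y(t):=\Psi_{h(t)}(Z(t))$ is a submartingale. Theorem 2 and Chernoff's inequality give
$$\mathbb E\,(Y(t)-v\sqrt h)_+\le C\sqrt h\,e^{-cv^2}+Ce^{-ch}.$$
By Doob's inequality,
$$\mathbb P\Big(\max_{s\le t}Y(s)\ge(v+1)\sqrt h\Big)\le Ce^{-cv^2}+Ce^{-ch}.$$
Take $t=t(2^j)$ and let $v$ be a large multiple of $\sqrt{\log j}$. The Borel–Cantelli lemma and (16) give the upper bound.

For the lower bound, $\Phi(Z(t))$ dominates the martingale
$$S(t):=\sum_{s=2}^t\sum_i(X_i(s)-\rho(s))\,D_i(Z(s-1)).$$
By (4), its increments are bounded and $D_1^2+D_2^2\ge w^2$. Since $q(t)\to q^*$, the best responses are eventually essential, and then $|w|\ge c$. Thus the predictable variance $V(t)$ of $S$ is eventually at least $ch(t)$.

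A martingale with uniformly bounded increments and $V(t)\to\infty$ satisfies $\limsup S/\sqrt{2V\log\log V}=1$ almost surely [20]. Finally, $\Phi(Z(t))\le C|Z(t)|\,\|q(t)-q^*\|$ by (5), and $|Z(t)|/h(t)\to2$. ∎

## 7. Conclusions

In every zero-sum game with a unique equilibrium, independent timing of best responses gives the action counts of FP a Gaussian upper bound of optimal order. This determines the cost of the construction in [21]. For a mixed equilibrium, the error of the played strategies is the sum of a term $\rho(t)$, caused by playing pure best responses, and a sampling term $h(t)^{-1/2}$. The two balance at $\rho(t)=t^{-1/3}$, close to the schedule $t^{-0.35}$ simulated in [21].

The constants depend on the game, and the optimality statements concern this algorithm only. We have not treated games with several equilibria, and we have not proved that $\sqrt{h(t)}\,(q(t)-q^*)$ has a limit law. Both are natural questions for future work.

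## Appendix

### Some Useful Inequalities

Let $\mu_\xi:=\mathbb P(X(t)=\xi)$ and $\rho=\rho(t)$. Then $\mu_{00}\ge\kappa^2$ and $\mu_{10}=\mu_{01}\ge\kappa\rho$. For any vectors $v_\xi\in\ell^2$, the variance identity gives
$$\sum_\xi\mu_\xi\|v_\xi\|_2^2-\Big\|\sum_\xi\mu_\xi v_\xi\Big\|_2^2=\frac12\sum_{\xi,\xi'}\mu_\xi\mu_{\xi'}\|v_\xi-v_{\xi'}\|_2^2\ge\kappa^2\sum_\xi\mu_\xi\|v_\xi-v_{00}\|_2^2.\tag{17}$$
Define $\mathcal E(f):=\|T_1f-f\|_2^2+\|T_2f-f\|_2^2$. Take $v_\xi=T_\xi f$ in (17), and use Cauchy–Schwarz with $\sum_{\xi\ne00}\mu_\xi\le2\rho$. This gives
$$\rho\,\mathcal E(f)+\rho^{-1}\|P_tf-f\|_2^2\le C\big(\|f\|_2^2-\|P_tf\|_2^2\big).\tag{18}$$
Pushforwards commute with squaring, and
$$\|f^2-f'^2\|_1\le(\|f\|_2+\|f'\|_2)\,\|f-f'\|_2.\tag{19}$$
Hence, by telescoping, if $\|f\|_2\le1$ and $\alpha\ge0$ is an integer,
$$\|T_i^\alpha f-f\|_2\le\alpha\sqrt{\mathcal E(f)},\qquad\|T_i^\alpha f^2-f^2\|_1\le2\alpha\sqrt{\mathcal E(f)}.\tag{20}$$

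### Intermediate Results

**Lemma 1.** *Estimate (6) holds.*

*Proof.* Fix signs $s_1,s_2\in\{\pm1\}$, and let $\psi_t(z):=\Phi(z)+\sum_is_i(|z_i|-h(t))$. The increment of $\psi$ in round $t$ is
$$I_\xi:=\psi_t\circ T_\xi-\psi_{t-1}=\sum_i\big(\xi_iD_i+s_i(\xi_i-\rho)\big).$$
By (4),
$$|I_\xi|\le4,\qquad\sum_\xi\mu_\xi I_\xi^2\le C\rho,\qquad\sum_\xi\mu_\xi I_\xi\le\rho\,(w\circ T_2-w\circ T_1).$$

Let $u:=e^{\lambda\psi_{t-1}}f$, normalized so that $\|u\|_2=1$, and let $v_\xi:=T_\xi(e^{\lambda I_\xi}u)$. Then $e^{\lambda\psi_t}P_tf=\sum_\xi\mu_\xi v_\xi$ and $\|v_\xi-T_\xi u\|_2\le C\lambda$. Put $\zeta:=\|v_{01}-v_{10}\|_2$. By (19),
$$\sum_zu^2\,(w\circ T_2-w\circ T_1)=\sum_zw\,\big((T_2u)^2-(T_1u)^2\big)\le2\zeta+C\lambda.$$
Expanding $e^{2\lambda I_\xi}$ to second order therefore gives
$$\sum_\xi\mu_\xi\|v_\xi\|_2^2\le1+4\lambda\rho\zeta+C\lambda^2\rho.$$
The right side of (17) is at least $\kappa^3\rho\zeta^2/2$. Thus
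$$\|e^{\lambda\psi_t}P_tf\|_2^2\le1+4\lambda\rho\zeta+C\lambda^2\rho-\tfrac12\kappa^3\rho\zeta^2\le e^{C\lambda^2\rho}.$$
Iterate this over the rounds from $t(\sigma)+1$ to $t(\tau)$, and sum over the four choices of signs. The largest of the four functions $\psi_{t(\tau)}$ differs from $\Psi_\tau$ by at most $2$, and likewise at $\sigma$. This gives (6). ∎

**Lemma 2.** *Estimate (7) holds.*

The idea is to find an interval on which the $\ell^2$ norm hardly decreases. On that interval the true dynamics can be replaced by long alternating runs of $T_1$ and $T_2$ with random lengths. Each run changes a single coordinate. Every essential action must receive a run, so the endpoint is spread in every essential coordinate.

*Proof.* Normalize $\|f\|_2=1$, and let $\Lambda:=\{\Phi\le R\}$. By (5) there is a constant $L\ge1$ with the following property:

> $(\ast)$ If $z,z'\in\Lambda$ and $|z_i'|-|z_i|\ge LR$ for $i=1,2$, then every essential coordinate of $z'-z$ is positive.

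With $c_\varepsilon\in(0,1)$ a small constant, put
$$K:=R^2/H,\qquad\delta:=c_\varepsilon K^{-2},\qquad\eta:=\sqrt\delta,\qquad r:=\delta R,\qquad N:=\lceil L/\delta\rceil.$$
If $R<24\delta^{-2}$, then $K^{10k}R^{-2k}$ is bounded below in terms of $c_\varepsilon$, and (7) follows from $\|f_H\|_2\le\|f\|_1$. So assume $R\ge24\delta^{-2}$. Then $\eta^2r\ge24$. Also $Nr\le(L+1)R\le H/2$ if $c_\varepsilon$ is small.

**(a) Choosing the interval.** For $u\ge0$ define
$$\theta(u)^2:=r^2\mathcal E(f_u)+r\big(\|f_u\|_2^2-\|f_{u+r}\|_2^2\big).$$
The function $t(\cdot)$ takes the value $t$ on an interval of length $\rho(t+1)$. So (18) and telescoping give $\int_0^\infty\theta^2\,du\le Cr^2$. By averaging, there is $u\in[0,H/2]$ for which the numbers $\theta_j:=\theta(u+jr)$ satisfy
$$\sum_{j=0}^N\theta_j^2\le CNr^2/H=CN\delta^2K.$$
Since $N\delta\le C$, Hölder's inequality gives
$$\sum_{j=0}^N\theta_j\le C\sqrt K,\qquad\sum_{j=0}^N\theta_j^{3/2}\le C\sqrt\delta\,K^{3/4}.\tag{21}$$
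Write $\phi_j:=f_{u+jr}$ and $\pi_j:=\phi_j^2$. Each $\pi_j$ is a measure of mass at most one.

**(b) Fixing the coins.** Fix $j<N$. Let $G$ be the composition of the random maps $T_{X(t)}$ over the rounds leading from $\phi_j$ to $\phi_{j+1}$. The probabilities $\rho(t)$ of these rounds sum to within $1$ of $r$. Since $G$ is an isometry and $\mathbb E\,G\phi_j=\phi_{j+1}$,
$$\mathbb E\|G\phi_j-\phi_{j+1}\|_2^2=\|\phi_j\|_2^2-\|\phi_{j+1}\|_2^2\le\theta_j^2/r.$$
By Chebyshev's inequality, a given player's number of updates in $G$ differs from $r$ by more than $\eta r$ with probability at most $(r+2)/(\eta r)^2\le1/8$. By Markov's inequality, there is therefore a realization $G_j$, with $\alpha_j$ updates of player 1 and $\beta_j$ of player 2, such that
$$|\alpha_j-r|\le\eta r,\qquad|\beta_j-r|\le\eta r,\qquad\|G_j\phi_j-\phi_{j+1}\|_2\le2\theta_j/\sqrt r\le\eta\theta_j.\tag{22}$$

**(c) Reordering the moves.** Let $S_j:=T_2^{\beta_j}T_1^{\alpha_j}$. By (18) and Cauchy–Schwarz over the rounds of the block, $\|\phi_{j+1}-\phi_j\|_2\le C\theta_j$. By (20), $\|S_j\phi_j-\phi_j\|_2\le4\theta_j$. Together with (22), these give
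$$\|G_j\phi_j-S_j\phi_j\|_2\le C\theta_j.\tag{23}$$

We gain a further factor because $G_j$ and $S_j$ usually agree. Let
$$B_j:=\{w\circ T_1^{\alpha_j}\ne w\}\cup\{w\circ T_2^{\beta_j}\ne w\}.$$
Suppose $z=(x,y)\notin B_j$, and write $a=b_1(y)$ and $b=b_2(x)$. By (3), $b_2(x+la)=b$ for $0\le l\le\alpha_j$, and $b_1(y+lb)=a$ for $0\le l\le\beta_j$. Hence $G_jz=(x+\alpha_ja,\,y+\beta_jb)=S_jz$.

The function $w$ takes finitely many values. So (3) and (20) give
$$\pi_j(B_j)\le C\sum_z\pi_j\,\big(w\circ T_2^{\beta_j}-w\circ T_1^{\alpha_j}\big)\le C\|T_2^{\beta_j}\pi_j-T_1^{\alpha_j}\pi_j\|_1\le C\theta_j.$$
Put $\chi:=1_{B_j}\phi_j$. Since the two maps agree off $B_j$,
$$G_j\pi_j-S_j\pi_j=(G_j\chi)^2-(S_j\chi)^2,\qquad G_j\chi-S_j\chi=G_j\phi_j-S_j\phi_j.$$
Thus (19) and (23) give $\|G_j\pi_j-S_j\pi_j\|_1\le C\|\chi\|_2\,\theta_j\le C\theta_j^{3/2}$. Using (22) and (19) once more,
$$\|S_j\pi_j-\pi_{j+1}\|_1\le C\theta_j^{3/2}+2\eta\theta_j.\tag{24}$$

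**(d) Randomizing the runs.** Let $\alpha_j',\beta_j'$, $0\le j<N$, be independent and uniform on the $\lceil\eta r\rceil$ consecutive integers starting at $\lceil r+\eta r\rceil$. The differences $\alpha_j'-\alpha_j$ and $\beta_j'-\beta_j$ lie in $[0,4\eta r]$. Put
$$S_j':=T_2^{\beta_j'}T_1^{\alpha_j'}=T_2^{\beta_j'-\beta_j}\,S_j\,T_1^{\alpha_j'-\alpha_j}.$$
Applying (20) to $\phi_j$ and to $\phi_{j+1}$,
$$\|S_j'\pi_j-\pi_{j+1}\|_1\le\|S_j\pi_j-\pi_{j+1}\|_1+8\eta(\theta_j+\theta_{j+1}).$$
Let $S':=S_{N-1}'\cdots S_0'$. By telescoping, (21) and (24), every realization satisfies
$$\|S'\pi_0-\pi_N\|_1\le C\sqrt\delta\,K^{3/4}\le C\sqrt{c_\varepsilon}\le\varepsilon/2,\tag{25}$$
provided $c_\varepsilon$ is small enough.

**(e) The endpoint is spread out.** We claim that for $z,z'\in\Lambda$,
$$\mathbb P(S'z=z')\le\Theta:=\Big(\frac{N}{\eta r}\Big)^{2k}\le C_\varepsilon K^{10k}R^{-2k}.\tag{26}$$
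The map $S'$ consists of $2N$ runs. During a run the opponent's counts are frozen, so the run adds its length to the count of one action. Given $z$, that action is determined by the earlier runs.

The lengths are independent and identically distributed. We may therefore generate them by giving each action its own independent list of lengths, and reading the next unused entry whenever that action receives a run.

If $S'z=z'$, then $|z_i'|-|z_i|\ge Nr\ge LR$, so by $(\ast)$ every essential action receives a run. Hence, for each essential action, one of the first $N$ nonempty partial sums of its list equals the corresponding coordinate of $z'-z$. Each of these $2k$ events has probability at most $N/(\eta r)$, and they are independent. This proves (26).

**(f) Conclusion.** Let $F:=\{z\in\Lambda:\phi_N(z)>\sqrt\Theta\}$. Since $\|\phi_N\|_1=\|f\|_1$, the set $F$ has at most $\|f\|_1/\sqrt\Theta$ elements, and $\pi_N(\Lambda\setminus F)\le\sqrt\Theta\,\|f\|_1$. Averaging (25) over the run lengths and using (26),
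$$\pi_N(F)\le\varepsilon/2+\pi_0(\Lambda^c)+\sqrt\Theta\,\|f\|_1.$$
Since $u+Nr\le H$,
$$\|f_H\|_2^2\le\|\phi_N\|_2^2\le\varepsilon/2+\pi_0(\Lambda^c)+\pi_N(\Lambda^c)+2\sqrt\Theta\,\|f\|_1.$$
The last term is at most $\varepsilon/2+2\Theta\|f\|_1^2/\varepsilon$, and (7) follows. ∎

**Lemma 3.** *Estimate (8) holds.*

*Proof.* Normalize $[f]_{1/R,\tau}=1$, and put $K:=R^2/H$. Each operator $P=P_{\sigma,\sigma'}$ is positive and does not increase the supremum norm. Hence, for every level $y\ge0$ and every nonnegative $\phi$,
$$(P\phi-y)_+\le P(\phi-y)_+.\tag{27}$$
For a level $y>0$ to be chosen, define
$$y_j:=(1-2^{-j})y,\qquad u_j:=(1-2^{-j})H,\qquad U_j:=\|(f_{u_j}-y_j)_+\|_2^2.$$
Then $U_0\le1$.

The function $\phi:=(f_{u_j}-y_{j+1})_+$ satisfies $\|\phi\|_2^2\le U_j$ and $\|\phi\|_1\le2^{j+1}U_j/y$. Apply (7) to $\phi$ on the interval from $\tau+u_j$ to $\tau+u_{j+1}$, with radius $2^jR$. Since $\phi\le f_{u_j}$, estimate (6) bounds the middle term of (7) by $Ce^{-2^j}$. With $B:=2^{30k+2}$, and using (27), we obtain
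$$U_{j+1}\le\varepsilon U_j+Ce^{-2^j}+C_\varepsilon B^jK^{10k}R^{-2k}y^{-2}U_j^2.$$

Take $\varepsilon:=1/(3B)$. Choose a constant $U\ge1$ with $Ce^{-2^j}\le UB^{-j-1}/3$ for all $j$, and set
$$y^2:=3C_\varepsilon BU\,K^{10k}R^{-2k}.$$
If $U_j\le UB^{-j}$, then each of the three terms is at most $UB^{-j-1}/3$. By induction, $U_j\le UB^{-j}$ for all $j$. By (27), $\|(f_H-y)_+\|_2^2\le U_j$ for every $j$. Hence $f_H\le y$, which is (8). ∎
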